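# Entropy-Rate Clustering: A Short Proof of the Greedy Bound via Splitting and Merging

Claude

*Autonomous unpublished manuscript*

**Abstract**—Liu, Tuzel, Ramalingam, and Chellappa cluster a weighted graph by greedily growing a forest. Their objective is the entropy rate of a random walk plus a nonnegative multiple of a balancing term. Their main theorem says that the greedy forest gains, relative to the empty set, at least half as much as the best forest with at least $K$ components. We give a short, self-contained proof of this theorem in full generality. The observation behind it is that selecting an edge splits two self-loops and merges at most two clusters, and that one monotone function measures both operations. An induction on the number of edges then gives the bound, with no appeal to matroid theory or to a general approximation theorem. A separate example, with one cluster and zero balancing weight, shows that the constant $\frac12$ in the theorem cannot be increased.

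**Index Terms**—clustering, entropy rate, greedy algorithm, submodular function, approximation bound

## 1 Introduction

Entropy-rate clustering [1], first developed for superpixel segmentation [2], represents a clustering by the connected components of a forest. The forest is built one edge at a time, always taking a feasible edge of largest gain. The theoretical support for the method is Theorem 1 of [1], which guarantees half of the optimal gain over feasible forests.

The published proof has four parts. Two lemmas establish that the entropy rate and the balancing function are each monotone and submodular. A third establishes that the feasible forests form a matroid. The approximation theorem of Fisher, Nemhauser, and Wolsey [3] is then applied. The three lemmas are proved in supplementary material, and the last part is imported.

In this paper we replace the four parts by one formula and one induction. Let $g(x,y)$ be the entropy created when a mass $x+y$ is split into $x$ and $y$. An edge that joins two clusters has gain

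$$
g(\text{edge},\text{first loop})+g(\text{edge},\text{second loop})+\lambda\bigl(1-g(\text{first cluster},\text{second cluster})\bigr),
$$

where each argument stands for a mass. The function $g$ is nondecreasing. As edges are selected, loops shrink and clusters grow, so the gain can only fall. The induction then pays for one greedy edge and one optimal edge at each step.

### 1.1 Related Work

#### 1.1.1 Entropy-based objectives

The objective, the algorithm, the approximation theorem, and the fact that the objective is monotone and submodular are due to Liu et al. [1], [2]. The function $g$ is the correction term in Shannon's grouping rule [4]. Obtaining diminishing returns from a concave function of a sum of weights is also standard; see [5]. We have not seen the supplementary proofs of [1], so our comparison is with the argument as organized in that article, and we claim no priority for individual gain computations.

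#### 1.1.2 Analyses of the greedy algorithm

The general bound of [3] has several proofs. Conforti and Cornuéjols [6, Lemma 2.2] order an optimal basis so that its $t$th element is available at the $t$th greedy step and common elements occupy the same positions. They combine this ordering with an inequality for sums of marginal gains; see also [7, Lemmas 19 and 20]. The proof given by Feldman and Zenklusen [8, Lemma 4.2] constructs a sequence of intermediate independent sets by exchange. Chakrabarty and Cote [9, Section 4.1] construct a feasible solution of a dual linear program. Each of these can replace the fourth part of the proof in [1], but each takes the other three parts as input.

Our induction is closest to [6], and the idea of setting aside an optimal element that is available at the last greedy step belongs to that ordering argument. We choose an induction hypothesis that makes it unnecessary to construct the ordering, to treat common elements separately, or to sum marginal gains afterwards. The edge we set aside is found by the familiar component count for forests.

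### 1.2 Contributions

- We derive monotonicity and diminishing returns for the whole objective from one gain formula. The only analytic input is the concavity of $-x\log x$.
- We prove Theorem 1 of [1] by a single induction. The proof covers all nonnegative edge weights that are not all zero, all balancing weights $\lambda\ge0$, all cluster numbers, and all ways of breaking ties. It uses no cited result.
- We show that the ratio can be arbitrarily close to $\frac12$ when $K=1$ and $\lambda=0$.

Section 2 fixes notation and introduces $g$. Section 3 computes the gain of an edge, and Section 4 proves the theorem. Section 5, which the proof does not use, gives the example. Section 6 concludes.

## 2 Preliminaries

**Graph representation:** Let $G=(V,E)$ be a finite simple undirected graph with $n$ vertices and edge weights $w_e\ge0$, not all zero. We do not assume that $G$ is connected. Let $w_i$ be the total weight of the edges at vertex $i$, and let $w_T=\sum_i w_i$. We write $A+e$ for $A\cup\{e\}$ and $A-e$ for $A\setminus\{e\}$.

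**Graph partition:** The *clusters* of $A\subseteq E$ are the vertex sets of the components of $(V,A)$, and $N_A$ is their number. A forest with $t$ edges has $n-t$ clusters. Adding an edge between two different clusters of a forest gives another forest.

**Entropy:** Logarithms are to base 2. Put $\eta(x)=-x\log x$ for $x>0$ and $\eta(0)=0$. For $x,y\ge0$, define

$$
g(x,y)=\eta(x)+\eta(y)-\eta(x+y). \tag{1}
$$

Since $\eta$ is concave, the increment $\eta(x+y)-\eta(y)$ is nonincreasing in $y$. By symmetry, *$g$ is nondecreasing in each argument*. In particular $g(x,y)\ge g(x,0)=0$, and for $x+y\le1$,

$$
g(x,y)\le g(x,1-x)=\eta(x)+\eta(1-x)\le 2\eta(\tfrac12)\le1. \tag{2}
$$

## 3 Problem Formulation

We recall the objective of [1] and record how each term changes when an edge is selected.

### 3.1 Graph Construction

Given $A\subseteq E$, the random walk moves from $i$ to $j\ne i$ with probability $p_{i,j}(A)=w_e/w_i$ if $e=\{i,j\}\in A$, and with probability zero otherwise. The remaining probability $p_{i,i}(A)$ goes to a self-loop. A vertex with $w_i=0$ has $p_{i,i}(A)=1$. The distribution $\mu_i=w_i/w_T$ is stationary for every $A$.

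Call $\mu_ip_{i,j}(A)$ the *mass* of a transition. A selected edge $e$ has mass $x_e=w_e/w_T$ in each direction, and the loop at $i$ has mass

$$
\ell_i(A)=\mu_i-\sum_{e\in A:\ i\in e}x_e\ \ge\ 0. \tag{3}
$$

### 3.2 Entropy Rate

The entropy rate is $\mathcal H(A)=\sum_i\mu_i\sum_j\eta(p_{i,j}(A))$. The identity $\mu\,\eta(p)=\eta(\mu p)-p\,\eta(\mu)$ expresses it in terms of masses:

$$
\mathcal H(A)=2\sum_{e\in A}\eta(x_e)+\sum_i\eta(\ell_i(A))-\sum_i\eta(\mu_i). \tag{4}
$$

Selecting a new edge $e=\{i,j\}$ splits the mass $\ell_i(A)$ into $x_e$ and $\ell_i(A+e)$, and does the same at $j$. Each split adds the corresponding value of $g$ to (4).

### 3.3 Balancing Function

Give a cluster $S$ the mass $|S|/n$, and let $s_i(A)$ be the mass of the cluster containing $i$. The balancing function is

$$
\mathcal B(A)=\sum_{S\text{ a cluster of }A}\eta(|S|/n)-N_A. \tag{5}
$$

An edge inside a cluster leaves (5) unchanged. An edge $\{i,j\}$ between two clusters lowers $N_A$ by one and lowers the sum by $g(s_i(A),s_j(A))$.

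The objective is $\mathcal F=\mathcal H+\lambda\mathcal B$, where $\lambda\ge0$. Write $\delta_e(A)=\mathcal F(A+e)-\mathcal F(A)$ for the gain of $e$. For $e=\{i,j\}\notin A$ we have obtained

$$
\delta_e(A)=g\bigl(x_e,\ell_i(A+e)\bigr)+g\bigl(x_e,\ell_j(A+e)\bigr)+\lambda\,\chi_e(A)\Bigl(1-g\bigl(s_i(A),s_j(A)\bigr)\Bigr), \tag{6}
$$

where $\chi_e(A)$ is $1$ if $e$ joins two different clusters of $A$, and $0$ otherwise.

**Lemma 1:** *If $A\subseteq A'\subseteq E$ and $e\in E$, then $0\le\delta_e(A')\le\delta_e(A)$.*

*Proof:* The three terms of (6) are nonnegative. For the third this follows from (2), because two different clusters have total mass at most one. An edge already selected has gain zero. So all gains are nonnegative, and we may assume $e\notin A'$.

In passing from $A$ to $A'$, loops can only shrink, so the first two terms do not increase. Clusters can only grow, so the third term does not increase if the ends of $e$ remain separated, and it is zero if they do not. ∎

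## 4 Optimization

### 4.1 Greedy Heuristic

Fix an integer $K$ with $1\le K\le n$. The feasible family $\mathcal I$ consists of the forests with at least $K$ clusters, that is, the forests with at most $n-K$ edges. Subsets of feasible sets are feasible. Problem (19) of [1] is to maximize $\mathcal F$ over $\mathcal I$, and the procedure proposed there is the following.

**Algorithm 1** (Liu et al. [1]). Start with $A=\emptyset$ and $U=E$. While $U\ne\emptyset$:

1. Choose an edge $a\in U$ that maximizes $\delta_a(A)$, and remove it from $U$.
2. If $A+a\in\mathcal I$, *accept* $a$ by replacing $A$ with $A+a$. Otherwise *reject* it.

### 4.2 Approximation Bound

**Theorem 1:** *Let $G$ have nonnegative weights, not all zero, and let $\lambda\ge0$ and $1\le K\le n$. Let $A_{opt}$ maximize $\mathcal F$ over $\mathcal I$, and let $A_{greedy}$ be the output of Algorithm 1 with ties broken arbitrarily. Then*

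$$
\mathcal F(A_{greedy})-\mathcal F(\emptyset)\ \ge\ \tfrac12\bigl(\mathcal F(A_{opt})-\mathcal F(\emptyset)\bigr). \tag{7}
$$

*Proof:* Put $f=\mathcal F-\mathcal F(\emptyset)$, and let $A_t$ consist of the first $t$ accepted edges. We show by induction on $t$ that, for every $O\in\mathcal I$ with $t$ edges, the algorithm accepts at least $t$ edges and

$$
f(A_t\cup O)\le 2f(A_t). \tag{8}
$$

For $t=0$ both sides vanish. Let $t\ge1$. The set $A_{t-1}$ exists by the induction hypothesis applied to $O$ less any edge. It has more clusters than $O$, so some edge $o\in O$ joins two different clusters of $A_{t-1}$. Then $A_{t-1}+o$ is a forest with $t$ edges, and hence is feasible.

It follows that $o$, which is not in $A_{t-1}$, cannot be rejected while the current set is contained in $A_{t-1}$. The algorithm therefore accepts a $t$th edge $a$, possibly $o$ itself, and $o$ is still in $U$ when $a$ is chosen. Thus

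$$
\delta_o(A_{t-1})\le\delta_a(A_{t-1})=:\rho .
$$

By Lemma 1, adding either $a$ or $o$ to any superset of $A_{t-1}$ gains at most $\rho$. Adding them in turn and applying the induction hypothesis to $O-o$, we get

$$
f(A_t\cup O)\ \le\ f\bigl(A_{t-1}\cup(O-o)\bigr)+2\rho\ \le\ 2f(A_{t-1})+2\rho\ =\ 2f(A_t).
$$

This proves (8). Now take $O=A_{opt}$ and $t=|A_{opt}|$. Since gains are nonnegative,

$$
f(A_{opt})\le f(A_t\cup A_{opt})\le2f(A_t)\le2f(A_{greedy}).\qquad∎
$$

Inequality (7) is inequality (20) of [1] with the denominator cleared, so it also covers the case in which the optimal gain is zero. The base of the logarithm entered only through $\eta(\frac12)\le\frac12$. The same proof therefore applies to natural logarithms.

## 5 A Tight Example

The constant $\frac12$ is known to be best possible for the greedy algorithm on general submodular functions and matroids [3]. One might hope that the special form of (6) yields a larger constant. In the generality of Theorem 1, it does not.

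**Proposition 1:** *For every $\alpha>\frac12$ there is a connected graph with positive weights on which, for $K=1$ and $\lambda=0$, every run of Algorithm 1 satisfies*

$$
\mathcal F(A_{greedy})-\mathcal F(\emptyset)<\alpha\bigl(\mathcal F(A_{opt})-\mathcal F(\emptyset)\bigr).
$$

*Proof:* Here $\mathcal F=\mathcal H$ and $\mathcal F(\emptyset)=0$. For $x,y>0$,

$$
g(x,y)=x\log(1+y/x)+y\log(1+x/y),
$$

so $g$ is homogeneous of degree one. After multiplying $\mathcal F$ by $w_T$, we may therefore use raw weights in place of masses in (4) and (6).

Fix $W>0$ and put $c=g(W,2)$. The function $g(W,\cdot)$ vanishes at zero and has the strictly decreasing derivative $\log(1+W/y)$. Hence $c<2g(W,1)$.

Take a cycle of $d$ *rim* edges of weight $1$. Join each vertex of the cycle to a common hub by a *spoke* of weight $\varepsilon=c/\log d$, and to its own new leaf by a *pendant* edge of weight $W$. Let $d\to\infty$ with $W$ fixed, so that $\varepsilon\to0$. Formula (6) gives three estimates.

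- A pendant edge gains at most $g(W,2+\varepsilon)=c+o(1)$.
- A spoke gains at most $\varepsilon g(1,d-1)+g(\varepsilon,W+2)=c+o(1)$, since $g(1,d-1)=\log d+O(1)$.
- An unselected rim edge gains at least $2g(1,W)>c$, as long as no pendant edge has been selected.

For large $d$, the algorithm therefore examines all rim edges first. This connects the vertices of the cycle, so at most one spoke is accepted afterwards. By (4), the set of all rim and pendant edges has value

$$
d\bigl(2\eta(1)+\eta(W)+\eta(\varepsilon)-\eta(W+2+\varepsilon)\bigr)=d\bigl(c+2+o(1)\bigr).
$$

One spoke adds at most $c+o(1)$. By Lemma 1, $\mathcal F(A_{greedy})\le d(c+2+o(1))$.

On the other hand, the pendant edges and the spokes form a spanning tree. Insert the pendant edges first; each gains at least $c$. Then insert the spokes, whose terms at the hub alone sum to

$$
\sum_{k=0}^{d-1}g(\varepsilon,k\varepsilon)=d\,\eta(\varepsilon)-\eta(d\varepsilon)=d\varepsilon\log d=dc.
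$$

Thus $\mathcal F(A_{opt})\ge2dc$, and the ratio is at most $\frac12+\frac1c+o(1)$. Since $c\ge2\log(1+W/2)$, choosing first $W$ and then $d$ sufficiently large makes the ratio smaller than $\alpha$. ∎

## 6 Summary

The two terms of the entropy-rate clustering objective are governed by the same function $g$, which measures the splitting of loops in one and the merging of clusters in the other. Its monotonicity and an induction on forests give a complete proof of the $\frac12$ bound of Liu et al. The bound is asymptotically tight for $K=1$ and $\lambda=0$. Our example uses a vertex of large degree and no balancing term, so it leaves open whether a better constant holds on image grids or for the data-dependent choice of $\lambda$ in [1].

## References

[1] M.-Y. Liu, O. Tuzel, S. Ramalingam, and R. Chellappa, "Entropy-rate clustering: Cluster analysis via maximizing a submodular function subject to a matroid constraint," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, vol. 36, no. 1, pp. 99–112, 2014.

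[2] M.-Y. Liu, O. Tuzel, S. Ramalingam, and R. Chellappa, "Entropy rate superpixel segmentation," in *IEEE Conference on Computer Vision and Pattern Recognition*, 2011, pp. 2097–2104.

[3] M. L. Fisher, G. L. Nemhauser, and L. A. Wolsey, "An analysis of approximations for maximizing submodular set functions—II," *Mathematical Programming Study*, vol. 8, pp. 73–87, 1978.

[4] C. E. Shannon, "A mathematical theory of communication," *Bell System Technical Journal*, vol. 27, pp. 379–423 and 623–656, 1948.

[5] F. Bach, "Learning with submodular functions: A convex optimization perspective," arXiv:1111.6453, 2011.

[6] M. Conforti and G. Cornuéjols, "Submodular set functions, matroids and the greedy algorithm: Tight worst-case bounds and some generalizations of the Rado–Edmonds theorem," *Discrete Applied Mathematics*, vol. 7, no. 3, pp. 251–274, 1984.

[7] N. Rajaraman and R. Vaze, "Submodular maximization under a matroid constraint: Asking more from an old friend, the greedy algorithm," arXiv:1810.12861, 2018.

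[8] M. Feldman and R. Zenklusen, "The submodular secretary problem goes linear," arXiv:1507.08384, 2015.

[9] D. Chakrabarty and L. Cote, "A primal-dual analysis of monotone submodular maximization," arXiv:2311.07808, 2023.
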